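# Metric Learning from Ordinal Triplets: Adversarial Training Can Outperform Every Impostor-Pushing Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training has been proposed for learning a Mahalanobis distance from small samples of categorical data. However, the accompanying generalization bound only limits the extra cost of the perturbations. In this paper, we prove that they can reduce the error by a factor of nearly the feature dimension $P$. We consider $n$ independent triplets with ordinal features on a fixed number of levels, and assume that some metric orders every triplet correctly under one-level perturbations of the anchor. Unregularized adversarial training then has triplet error $\tilde O(P/n)$. We compare it with all objectives that never become worse when impostors move farther from their anchors. These include the large margin nearest neighbors objective and all monotone triplet losses, with arbitrary regularizers. We construct a random distribution on which, with high probability, any such objective either has no minimizer or has one with error $\tilde\Omega(\min\{1,P^2/n\})$. Both dependences on $P$ are optimal up to logarithmic factors.

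**Keywords:** Metric learning · Ordinal data · Adversarial training · Sample complexity.

## 1 Introduction

Metric learning adapts a distance to side information, often given as triplets of an anchor, a target neighbor and an impostor. Many methods, from the convex program of Xing et al. [19] to large margin nearest neighbors (LMNN) [18], pull target neighbors towards their anchors and push impostors away. They differ mainly in the loss function and the regularizer. A Mahalanobis distance on $P$ features has about $P^2/2$ parameters, so these choices matter most when data are scarce.

For categorical data, Yang et al. [21] proposed to train against perturbations that move ordinal features to adjacent levels. They observed that this uses triplets which satisfy the distance margin but remain *adversarially vulnerable*, and argued that this information gives an advantage on small samples. Their theorem does not establish the advantage. It states that, under elementwise 1-norm regularization, the generalization gap is of the same order as in standard training. It thus leaves open whether a better loss or regularizer could achieve the same benefit.

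This paper shows that, for independent triplets and in the worst case, it cannot. Firstly, we prove that on bounded features, robustness to a constant $\ell_\infty$ radius gives generalization from $\tilde O(P)$ triplets, with no bound on the metric. Secondly, as our main result, we prove that every *push objective* needs $\tilde\Omega(P^2)$ triplets on certain ordinal distributions that admit a perfectly robust metric. A push objective may depend arbitrarily on the metric, the anchors and the target neighbors. It is only required not to penalize more distant impostors. Finally, we show that the lower bound survives tuning over nearly exponentially many such objectives.

## 2 Related Work

We review generalization bounds for metric learning and known limits of regularization.

*Generalization of metric learning.* The bounds of [6, 16, 21] control a surrogate loss under a norm constraint or penalty. The bound of [22] uses an input-space margin, but grows exponentially with the dimension. For embeddings of finitely many items, a multiplicative margin between distances reduces the sample complexity from quadratic to linear in the number of items [1, 4]. Our Theorem 1 is an analogous statement for $\ell_\infty$ perturbations. None of these works gives a lower bound for a class of objectives on problems that another method solves.

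*Limits of regularization.* For support vector machines, a form of robust training is equivalent to norm regularization [20]. In stochastic optimization, implicit regularization does not always explain generalization [9], and every sample-independent regularizer can fail on a learnable problem [13]. Local regularizers can fail in multiclass learning [12]. The closest result to ours is [13], which also uses a shift that the data reveal but the regularizer cannot see. Its loss function is designed for the separation. Here the model and the error are the usual ones of metric learning, while the competitor chooses the loss and may adapt the regularizer to all similar pairs.

*Proof techniques.* The upper bound combines leverage-score reweighting [7], a contraction argument from $\ell_1$ subspace embeddings [8], and partial concept classes [2]. The lower bound uses the outer-product rule of associative memories [14] and a density increment argument in the style of [3, 11].

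## 3 Methodology

In this section, we define the two kinds of training, describe the geometry that separates them, and state the results.

### 3.1 Preliminaries

Let $\mathcal X\subset\mathbb R^P$ be a finite instance space of $\ell_\infty$-diameter $x_{\max}$. The training set $S$ consists of $n$ independent triplets $(x_i,x_i^+,x_i^-)$ from a distribution $\mathcal D$. Here $x_i$ is the anchor, $x_i^+$ the target neighbor and $x_i^-$ the impostor.

For a positive semidefinite matrix $M\in\mathbb S_+^P$, let $d_M^2(x,x')=(x-x')^TM(x-x')$. The worst-case difference in squared distances is

$$
\mathrm{DD}^\varepsilon_M(x,x^+,x^-)=\min_{\|\delta\|_\infty\le\varepsilon}\big[d_M^2(x+\delta,x^-)-d_M^2(x+\delta,x^+)\big]
=2\big(u^TMv-\varepsilon\|Mv\|_1\big),\tag{1}
$$

where $u=x-(x^++x^-)/2$ and $v=x^+-x^-$. Define $\mathrm{err}_\varepsilon(M)=\Pr_{\mathcal D}(\mathrm{DD}^\varepsilon_M\le0)$, and let $\widehat{\mathrm{err}}_\varepsilon(M)$ be its empirical version. The ordinary triplet error is $\mathrm{err}_0$.

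The letters $c,C$ denote positive absolute constants that may change between occurrences. The notations $\tilde O$ and $\tilde\Omega$ hide powers of $\log P$ and $\log n$.

### 3.2 Adversarial Training and Push Objectives

Adversarial training refers to the convex problem analyzed in [21, Eqs. 10–11], applied to the given triplets:

$$
\min_{M\in\mathbb S_+^P}\ \frac1n\sum_{i=1}^n\big[\tau-\mathrm{DD}^\varepsilon_M(x_i,x_i^+,x_i^-)\big]_++\lambda\|M\|_1,\tag{2}
$$

where $\tau>0$, $\lambda\ge0$, and $\|M\|_1$ is the elementwise 1-norm.

**Definition 1.** *A push objective assigns to each $S$ and each $M\in\mathbb S_+^P$ a value $\Phi_S(M)$ in a totally ordered set, with the following property. If $S$ and $S'$ have the same anchors and target neighbors, and $d_M(x_i,x_i^-)\ge d_M(x_i,x_i'^-)$ for all $i$, then $\Phi_S(M)\le\Phi_{S'}(M)$.*

For example, every objective

$$
R\big(M;(x_i,x_i^+)_{i\le n}\big)+\sum_{i=1}^n L\big(\mathrm{DD}^0_M(x_i,x_i^+,x_i^-)\big)
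$$

with nonincreasing $L$ is a push objective. The function $R$ need not be convex, continuous or finite. This covers LMNN on the given triplets, including its pull term, as well as rank and sparsity constraints and Eq. 2 with $\varepsilon=0$.

Definition 1 also covers the method of [19], information-theoretic metric learning [10] with fixed thresholds, and losses that favor a larger ratio of impostor distance to target distance. Breaking ties by a fixed order on matrices gives another push objective, with lexicographically ordered values.

### 3.3 Geometric Interpretation

We first describe the hard distributions informally. They hide a matrix $A$ with nearly $P^2$ entries. Apart from one reference coordinate, the impostor of an informative triplet differs from the target neighbor by an ordinal encoding of $(Az,z)$, with $z$ random. The correct metric almost annihilates this vector, so its distance margins are small but robust.

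A metric suited to another matrix $A'$ does not annihilate the vector. Its margins are very large and have random signs. When $n$ is well below $P^2$, we can find two tasks and two training sets such that, on every triplet where the sets differ, each task's metric has a larger margin on the *other* task's set. A push objective cannot select only accurate metrics on both sets. Adversarial training is unaffected, because it compares each margin with its sensitivity $\|Mv\|_1$.

### 3.4 Theoretical Analysis

The first theorem shows that perturbations control capacity without a regularizer.

**Theorem 1.** *Let $0\le\varepsilon'<\varepsilon$ and $\Gamma=(x_{\max}+\varepsilon)/(\varepsilon-\varepsilon')$. For any $\mathcal D$ and $0<\delta<1$, with probability at least $1-\delta$, every $M\in\mathbb S_+^P$ satisfies*

$$
\mathrm{err}_{\varepsilon'}(M)\le4\,\widehat{\mathrm{err}}_\varepsilon(M)+C\,\frac{\Gamma^2P\log(2\Gamma P)\log^2(2n)+\log(2/\delta)}{n}.\tag{3}
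$$

The second theorem is the separation.

**Theorem 2.** *For all sufficiently large $P$ and every $n\ge1$, there is a random distribution $\mathcal D$ on triplets from $\{-4,\dots,4\}^P$ with the following properties.*

*(a) For every realization of $\mathcal D$, some $M^\star\in\mathbb S_+^P$ with $\|M^\star\|_1\le P^{28}$ satisfies $\mathrm{DD}^1_{M^\star}\ge1$ on the support of $\mathcal D$.*

*(b) For every realization, with probability at least $1-\delta$, every minimizer of Eq. 2 with $\varepsilon=1$ and $0\le\lambda\le P^{-28}/n$ satisfies*

$$
\mathrm{err}_0(M)\le\mathrm{err}_{1/2}(M)\le C\,\frac{P\log P\,\log^2(2n)+\log(2/\delta)}{n}.
$$

*(c) For every push objective $\Phi$, with probability at least $1-e^{-cP/\log P}$ over $\mathcal D$ and $S$, either $\Phi_S$ has no minimizer or it has a minimizer with*

$$
\mathrm{err}_0(M)\ge c\,\min\Big\{1,\frac{P^2}{n\log^4P}\Big\}.
$$

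Theorem 1 is proved in Appendix A, and Theorem 2 in Appendices B and C.

Four remarks are in order. First, the law of $\mathcal D$ does not depend on $\Phi$. Part (c) therefore holds for randomized objectives and for objectives designed for this law. By a union bound, it holds with high probability for any $e^{cP/(2\log P)}$ prescribed objectives simultaneously. Selecting among them by test error does not help.

Second, both exponents of $P$ are optimal. As $\mathrm{DD}^0_M$ is linear in $M$, the classical VC bound gives error $\tilde O(P^2/n)$ for every metric consistent with $S$. Minimizing the number of violated triplets thus matches (c) up to logarithms. For the other exponent, take any signs $\sigma_2,\dots,\sigma_P$ and put $w=e_1+P^{-1}\sum_{b\ge2}\sigma_be_b$. The triplets $(2e_1,\sigma_be_b,-\sigma_be_b)$ all satisfy $\mathrm{DD}^1_{ww^T}>0$. Unseen signs cannot be predicted, so every learner needs $\Omega(P)$ triplets.

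Third, the budgeted perturbation set $\{\|\delta\|_\infty\le1,\ \|\delta\|_1\le k\}$ used in [21] lies between the $\ell_\infty$ balls of radii $k/P$ and $1$. The separation therefore persists for Eq. 2 with this set whenever $k$ is a constant fraction of $P$.

Fourth, Theorem 2 is a worst-case statement about exact minimizers and independent triplets, and its constants are not optimized. It does not cover methods that use impostors in other ways, such as whitening by their covariance. Some restriction of this kind is necessary, since adversarial training is itself such a method.

## 4 Conclusions and Future Work

We have shown that adversarial training can learn a metric from nearly linearly many ordinal triplets where every push objective needs nearly quadratically many. This gives a precise form to the claim of [21] that adversarially vulnerable triplets carry information which classical objectives discard. It remains open whether the separation holds for triplets mined from a common labeled sample, and for the error of the resulting nearest neighbor classifier.

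## References

1. Alon, N., Avdiukhin, D., Elboim, D., Fischer, O., Yaroslavtsev, G.: Optimal sample complexity of contrastive learning. In: ICLR (2024)
2. Alon, N., Hanneke, S., Holzman, R., Moran, S.: A theory of PAC learnability of partial concept classes. In: FOCS (2021)
3. Alweiss, R., Lovett, S., Wu, K., Zhang, J.: Improved bounds for the sunflower lemma. Annals of Mathematics **194**(3) (2021)
4. Arvanitakis, D., Chatziafratis, V., Luo, Y., Makarychev, K.: Optimal VC dimension of contrastive learning with margin. arXiv:2609.38834 (2026)
5. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
6. Cao, Q., Guo, Z.C., Ying, Y.: Generalization bounds for metric and similarity learning. Machine Learning **102**(1) (2016)
7. Cohen, M.B., Lee, Y.T., Musco, C., Musco, C., Peng, R., Sidford, A.: Uniform sampling for matrix approximation. In: ITCS (2015)
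8. Cohen, M.B., Peng, R.: $\ell_p$ row sampling by Lewis weights. In: STOC (2015)
9. Dauber, A., Feder, M., Koren, T., Livni, R.: Can implicit bias explain generalization? Stochastic convex optimization as a case study. In: NeurIPS (2020)
10. Davis, J.V., Kulis, B., Jain, P., Sra, S., Dhillon, I.S.: Information-theoretic metric learning. In: ICML (2007)
11. Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D.: Rectangles are nonnegative juntas. SIAM Journal on Computing **45**(5) (2016)
12. Hou, E.: Local regularization does not characterize multiclass PAC learnability. arXiv:2607.23449 (2026)
13. Kale, S., Sekhari, A., Sridharan, K.: SGD: The role of implicit regularization, batch-size and multiple-epochs. arXiv:2107.05074 (2021)
14. Kohonen, T.: Correlation matrix memories. IEEE Transactions on Computers **C-21**(4) (1972)
15. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer (1991)
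16. Verma, N., Branson, K.: Sample complexity of learning Mahalanobis distance metrics. In: NeurIPS (2015)
17. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
18. Weinberger, K.Q., Saul, L.K.: Distance metric learning for large margin nearest neighbor classification. Journal of Machine Learning Research **10** (2009)
19. Xing, E.P., Ng, A.Y., Jordan, M.I., Russell, S.: Distance metric learning with application to clustering with side-information. In: NeurIPS (2002)
20. Xu, H., Caramanis, C., Mannor, S.: Robustness and regularization of support vector machines. Journal of Machine Learning Research **10** (2009)
21. Yang, X., Dong, M., Guo, Y., Xue, J.H.: Metric learning for categorical and ambiguous features: An adversarial method. In: ECML PKDD (2020)
22. Yang, X., Guo, Y., Dong, M., Xue, J.H.: Towards certified robustness of distance metric learning. arXiv:2006.05945 (2020)

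# Supplementary Material

## A Proof of the Generalization Bound

We start with a version of the reweighting lemma of [7].

**Lemma 1.** *Let $v_1,\dots,v_N\in\mathbb R^P$ and $\alpha>P/N$. There are weights $w_i\in[0,1]$, not all zero, such that $w_iv_iv_i^T\preceq\alpha\sum_jw_jv_jv_j^T$ for every $i$.*

*Proof.* For $\theta>0$, put $\Sigma=\theta I+\sum_jw_jv_jv_j^T$ and maximize $\alpha\sum_i\log w_i-\log\det\Sigma$ over $(0,1]^N$. The maximum is attained, because the function tends to $-\infty$ when any weight tends to zero.

At a maximizer, $w_iv_i^T\Sigma^{-1}v_i\le\alpha$, with equality if $w_i<1$. These numbers sum to at most $P<\alpha N$, so some weight equals 1. The inequalities give $w_iv_iv_i^T\preceq\alpha\Sigma$. Take a convergent subsequence of the weights as $\theta\to0$. ∎

Associate with each $M$ a partial labeling of triplets. The label is 0 if $\mathrm{DD}^\varepsilon_M>0$, is 1 if $\mathrm{DD}^{\varepsilon'}_M\le0$, and is otherwise undefined. A set is shattered if all of its binary labelings occur.

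**Lemma 2.** *A shattered set has size at most $C\Gamma^2P\log(2\Gamma P)$.*

*Proof.* Let $N$ triplets be shattered, with $u_i,v_i$ as in Eq. 1. Set $\alpha=1/(32\Gamma^2\log(2NP))$. It suffices to show $N\le P/\alpha$.

Suppose otherwise and apply Lemma 1. Discard the triplets of weight zero and replace each remaining $v_i$ by $\sqrt{w_i}\,v_i$, which changes no sign in Eq. 1. Let $H$ be the orthogonal projector onto $\mathcal Y=\{(v_i^Tb)_i:b\in\mathbb R^P\}$. Then $H_{ii}=\sup_{y\in\mathcal Y\setminus\{0\}}y_i^2/\|y\|_2^2\le\alpha$.

Put $\bar\varepsilon=(\varepsilon+\varepsilon')/2$. For independent uniform signs $\sigma_i$, define

$$
Z(\sigma)=\max_{a\le P}\ \sup_{y\in\mathcal Y,\ \|y\|_1\le1}\Big|\sum_i\sigma_i\big(u_{ia}y_i-\bar\varepsilon|y_i|\big)\Big|.
$$

The linear part is at most $\max_a\|H(\sigma_iu_{ia})_i\|_\infty$. Each coordinate here is a Rademacher sum of variance at most $\alpha x_{\max}^2$. For the other part, the contraction inequality [15, Theorem 4.12] gives

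$$
\mathbb E\sup_y\Big|\sum_i\sigma_i|y_i|\Big|\le2\,\mathbb E\sup_y\Big|\sum_i\sigma_iy_i\Big|\le2\,\mathbb E\|H\sigma\|_\infty .
$$

The subgaussian maximal inequality now yields

$$
\mathbb EZ\le(x_{\max}+2\varepsilon)\sqrt{2\alpha\log(2NP)}\le(\varepsilon-\varepsilon')/2.
$$

Fix $\sigma$ with $Z(\sigma)\le(\varepsilon-\varepsilon')/2$. Since $Z(-\sigma)=Z(\sigma)$, we may assume that some $\sigma_i=1$. Choose $M$ that gives label 0 where $\sigma_i=1$ and label 1 elsewhere. Then

$$
\sum_i\sigma_i\big(u_i^TMv_i-\bar\varepsilon\|Mv_i\|_1\big)>\frac{\varepsilon-\varepsilon'}2\sum_i\|Mv_i\|_1 .
$$

For each $a$, the vector $((Mv_i)_a)_i$ belongs to $\mathcal Y$. Summing over $a$ bounds the left side by $Z(\sigma)\sum_i\|Mv_i\|_1$, a contradiction. ∎

*Proof of Theorem 1.*

Step 1: We symmetrize. Let $t\ge8/n$ denote the last term of Eq. 3, and draw an independent second sample. If some $M$ violates Eq. 3, then by Chebyshev's inequality, with probability at least $1/2$ it makes at least $n\,\mathrm{err}_{\varepsilon'}(M)/2$ errors at radius $\varepsilon'$ on the second sample.

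Step 2: We pass to a finite family. By [2], a partial class of VC dimension $d$ on $k$ points admits a family of $k^{O(d\log k)}$ total labelings such that each partial labeling is extended by one of them. Apply this to the $2n$ triplets, with $d$ bounded by Lemma 2.

An extension of the labeling of $M$ has at most $n\,\widehat{\mathrm{err}}_\varepsilon(M)$ ones on the first sample. It has a one at every radius-$\varepsilon'$ error on the second. On the event of Step 1, its numbers of ones $a,b$ on the two samples therefore satisfy $b>2a+nt/2$.

Step 3: We swap the $i$th triplets of the two samples independently with probability $1/2$. The inequality above implies $b-a>(a+b)/3$ and $a+b>nt/2$. By Hoeffding's inequality, it has probability at most $e^{-nt/36}$ for each fixed labeling. A union bound completes the proof. ∎

## B Construction of the Hard Distributions

Throughout, $P$ is sufficiently large. Set

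$$
q=\lceil28\log_2P\rceil,\qquad\eta=2^{-q},\qquad\kappa=P\eta,
$$

$$
m=\Big\lfloor\frac{P}{3\cdot10^5(q+1)}\Big\rfloor,\qquad\ell=20000\,m,\qquad B=14\ell,\qquad n_0=\Big\lfloor\frac{c_0mB}{\log^2P}\Big\rfloor .
$$

The constant $c_0\in(0,1)$ is fixed in Appendix C. Thus $m,\ell,B$ are of order $P/\log P$, and $n_0$ is of order $P^2/\log^4P$. Let $h$ be the integer with $16\kappa\le2^{-h}<32\kappa$.

### B.1 The Triplets

Choose distinct standard basis vectors $e_*$ and $e_{j,t}$ of $\mathbb R^P$, for $1\le j\le m+B$ and $0\le t\le q$. Write $e_j=e_{j,0}$. We identify $\mathbb R^{m+B}$ with the span of the $e_j$, and $\mathbb R^m$ with the span of the first $m$ of them.

The coordinate $e_{j,t}$ is meant to represent $2^{-t}e_j$. Accordingly, define the set of *links*

$$
\mathcal L=\{e_{j,t}-2e_{j,t+1}:j\le m+B,\ t<q\}\cup\{e_{j,q}:j\le m+B\}.
$$

For $y\in(-1,1)^{m+B}$, let $\mathrm{enc}(y)=\sum_j\mathrm{sign}(y_j)\sum_{t=1}^qd_{jt}e_{j,t}$, where $d_{jt}$ is the $t$th binary digit of $|y_j|$.

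Draw $A$ uniformly from $\Omega=[0,1/P]^{m\times B}$. For $z\in\mathbb R^B$, put $y_A(z)=\sqrt\eta\,(Az,z)$ if $\|z\|_2\le P$, and $y_A(z)=0$ otherwise. Then $\|y_A(z)\|_1\le P^2\sqrt\eta<1$.

Let $\pi=\min\{1,n_0/n\}$. The distribution $\mathcal D_A$ gives probability $\pi/4$ to each type in Table 1, and probability $1-\pi$ to the fixed triplet $(2e_*,0,-e_*)$. All coordinates lie in $\{-4,\dots,4\}$. Only the impostor of type IV depends on $A$.

Table 1: The four types of triplets. The variables $\sigma,\xi_\rho,g_k,g_e$ are uniform signs, $j$ is uniform on $\{1,\dots,m\}$, and $z\sim\mathcal N(0,I_B)$, all independent. In type I, $e$ ranges over the standard basis.

| Type | $a$ | $b$ | Triplet |
|---|---|---|---|
| I | $2e_*+\sum_{e\ne e_*}g_ee$ | $e_*+\sum_{\rho\in\mathcal L}\xi_\rho\rho$ | $(a,b,-b)$ |
| II | $4e_j+4\sigma e_*$ | $e_{j,h}-3\sigma e_*$ | $(a,b,-b)$ |
| III | $4e_j+\sum_{k\le m,\,k\ne j}g_ke_k$ | $e_j$ | $(a,b,-b)$ |
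| IV | $2e_*+\sum_{k\le m}g_ke_k$ | $e_*+\mathrm{enc}(y_A(z))$ | $(a,0,-b)$ |

For types I–III, $\mathrm{DD}^0_M=4a^TMb$. We denote the type IV triplet by $\omega_A(g,z)$; it has $\mathrm{DD}^0_M=2a^TMb+b^TMb$.

### B.2 Proof of Theorem 2(a) and (b)

Define

$$
w_j=\sum_{t=0}^q2^{-t}\Big(e_{j,t}-\sum_{k=1}^BA_{jk}e_{m+k,t}\Big),\qquad M_A=\kappa e_*e_*^T+\sum_{j=1}^mw_jw_j^T .
$$

Then $\|w_j\|_1\le3$. We claim that $a^TM_Ab-\|M_Ab\|_1\ge\kappa/2$ for every type.

- For types I and IV, $|w_j^Tb|\le2\eta$. In type I this holds because $w_j$ annihilates every link except the $e_{k,q}$. In type IV it holds because $w_j^Ty_A(z)=0$ and each coordinate is rounded by at most $\eta$. Hence $M_Ab=\kappa e_*+r$, with $r\perp e_*$ and $\|r\|_1\le6m\eta$. The difference is at least $\kappa-12m\eta\ge\kappa/2$. The fixed triplet is the case $r=0$.
- For type II, $M_Ab=2^{-h}w_j-3\sigma\kappa e_*$. The difference is at least $2^{-h}-15\kappa\ge\kappa$.
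- For type III, $M_Ab=w_j$. The difference is at least 1.

Since $b^TM_Ab\ge0$, it follows that $\mathrm{DD}^1_{M_A}\ge\kappa$ on the support. The matrix $M^\star=M_A/\kappa$ has $\|M^\star\|_1\le1+9m/\kappa\le P^{28}$. This proves (a).

Comparing a minimizer $M$ of Eq. 2 with $\tau M^\star$ gives $\widehat{\mathrm{err}}_1(M)\le\lambda P^{28}\le1/n$. Theorem 1 with $\varepsilon=1$ and $\varepsilon'=1/2$ proves (b). ∎

### B.3 Structure of Accurate Metrics

Call $M$ *good for $A$* if $\mathrm{err}_0(M)\le\pi/100$ under $\mathcal D_A$. Its error on each type is then at most $0.04$. Let $s_M=e_*^TMe_*$. Let $M_{11}$ be the block of $M$ on $e_1,\dots,e_m$, and let $M_{12}$ be the block with the same rows and the columns $e_{m+1},\dots,e_{m+B}$.

**Lemma 3.** *Let $M$ be good for $A'\in\Omega$. Then $s_M>0$, and $T_M=\eta M_{11}/s_M$ has the following properties.*

*(i) There is a diagonal matrix $\Lambda_M$, depending only on $M$, whose diagonal entries are zero or powers of two in $[1/4,64P]$, such that $K_M=T_M\Lambda_M$ satisfies*

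$$
\operatorname{tr}K_M\ge m/3,\qquad\|K_M\|_F^2\le260m.\tag{4}
$$

*(ii) For all $A\in\Omega$, $g\in\{\pm1\}^m$ and $\|z\|_2\le P$,*

$$
\Big|\frac{\mathrm{DD}^0_M(\omega_A(g,z))}{s_M}-\frac2{\sqrt\eta}\,g^TT_M(A-A')z\Big|\le P^7.\tag{5}
$$

*Proof.* Write $s=s_M$ and $T=T_M$.

Step 1: We show that $M$ respects the encoding. On type I, $a^TMb$ is the sum of $2s$, a linear form in $g$, a linear form in $\xi$, and a bilinear form in $(g,\xi)$. Suppose that one of these three forms, $F$, has a coefficient of modulus at least $2s$.

For any values of the other signs, averaging $F$ against the one or two signs attached to this coefficient recovers the coefficient. Thus $|F|\ge2s$ with probability at least $1/4$. This event is invariant under the four maps $(g,\xi)\mapsto(\pm g,\pm\xi)$. On it, two of the four images give values of $a^TMb$ with average $2s-|F|\le0$. The error on type I would then be at least $1/16>0.04$.

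All coefficients therefore have modulus less than $2s$. In particular $s>0$, $\|Me_*\|_\infty\le2s$, and $\|M\rho\|_\infty\le2s$ for all $\rho\in\mathcal L$. Induction on $t$, followed by the case $t=q$, gives

$$
\|M(e_{j,t}-2^{-t}e_j)\|_\infty\le2s,\qquad\|Me_j\|_\infty\le4s/\eta.\tag{6}
$$

Step 2: We prove (i). For at least $0.92m$ indices $j$, both type II triplets are ordered correctly. Averaging over $\sigma$ gives $e_j^TMe_{j,h}>3s$. By Eq. 6, these indices satisfy $1/(32P)<T_{jj}\le4$.

Next, let $r_j^2=\sum_{k\ne j}T_{kj}^2$. The Paley–Zygmund inequality and symmetry give $\Pr(\sum_{k\ne j}g_kT_{kj}\le-r_j/2)\ge3/32$. An index with $r_j\ge8T_{jj}$ thus has conditional type III error at least $3/32$. There are fewer than $0.43m$ such indices.

Hence at least $m/3$ indices satisfy both $1/(32P)<T_{jj}\le4$ and $r_j<8T_{jj}$. For each index satisfying these two conditions, choose a power of two $\Lambda_{jj}$ with $1\le\Lambda_{jj}T_{jj}<2$. Set the other entries to zero. Every nonzero column of $T\Lambda$ has diagonal entry at least 1 and squared norm at most $4\cdot65$. This proves Eq. 4.

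Step 3: We prove (ii). Put $y=y_A(z)$ and $r=Mb-My$. Eq. 6 gives $\|r\|_\infty\le8Ps$ and $y^TMy\le4s\|y\|_1^2/\eta\le4P^4s$. Moreover,

$$
a^TMb=g^TMy+2e_*^TMy+a^Tr,\qquad b^TMb=b^Tr+r^Ty+y^TMy .
$$

Since $\|a\|_1,\|b\|_1\le P$ and $\|y\|_1<1$, we obtain

$$
\big|\mathrm{DD}^0_M(\omega_A(g,z))-2g^TR_Az\big|\le5P^4s,\qquad R_A=\sqrt\eta\,(M_{11}A+M_{12}).\tag{7}
$$

Suppose an entry of $R_{A'}$ has modulus at least $5P^4s$. With probability at least $1/2$ over $g$, the Gaussian variable $g^TR_{A'}z$ then has standard deviation at least $5P^4s$. In that case it is below $-2.5P^4s$ with probability greater than $0.3$. By Eq. 7, the type IV error under $\mathcal D_{A'}$ would be at least $0.15-\Pr(\|z\|_2>P)>0.04$.

All entries of $R_{A'}$ are therefore smaller, and $|g^TR_{A'}z|\le5P^{6.5}s$ whenever $\|z\|_2\le P$. Substituting $R_A=R_{A'}+sT(A-A')/\sqrt\eta$ into Eq. 7 proves Eq. 5. ∎

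## C Proof of the Lower Bound

A push objective may adapt the metric to the anchors. The next lemma shows that only a few anchors can be made exceptional in this way.

**Lemma 4.** *Let $G$ have independent uniform rows $g_1,\dots,g_{n_0}\in\{\pm1\}^m$. With probability at least $1-e^{-cm}$, we have $\|G\|_{\rm op}\le C\sqrt{n_0}$, and for every matrix $K$ satisfying Eq. 4, all but at most $2\ell$ indices $i$ satisfy*

$$
g_i^TKg_i\ge m/6,\qquad\|K^Tg_i\|_2^2\le Cm\log P.\tag{8}
$$

*Proof.* We use two standard facts. An $N\times m$ random sign matrix has expected operator norm at most $C(\sqrt N+\sqrt m)$ [17, Sec. 4.4]. A convex 1-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $e^{-t^2/8}$ [5, Theorem 6.10]. Together they bound $\|G\|_{\rm op}$.

Let $G_J$ be a submatrix of $\ell$ rows; there are at most $P^{2\ell}$ of them. Its Schatten 4-norm is convex and 1-Lipschitz, and

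$$
\mathbb E\|G_J\|_{S_4}^4=\sum_{i,j\in J}\mathbb E(g_i^Tg_j)^2\le\ell^2m+\ell m^2 .
$$

Apply concentration to both norms with $t=\sqrt{24\ell\log P}=o(m^{3/4})$. With probability at least $1-2P^{-\ell}$, every $J$ satisfies

$$
\|G_J\|_{\rm op}^2\le C\ell\log P,\qquad\|G_J^TG_J-\ell I\|_F^2=\|G_J\|_{S_4}^4-\ell^2m\le2\ell m^2,
$$

where the last inequality uses that $\ell/m$ is constant.

If the first inequality of Eq. 8 failed throughout some $J$, then

$$
\ell m/6\le\langle K,\ell I-G_J^TG_J\rangle\le\sqrt{520\,\ell m^3}.
$$

This gives $\ell\le18720m$, which is false. The second inequality cannot fail throughout any $J$ either, because $\sum_{i\in J}\|K^Tg_i\|_2^2\le\|K\|_F^2\|G_J\|_{\rm op}^2$. ∎

For fixed $G$ and $z=(z_1,\dots,z_{n_0})\in(\mathbb R^B)^{n_0}$, define

$$
D(z)=\sum_{i=1}^{n_0}g_iz_i^T .
$$

Let $\gamma$ be the standard Gaussian law of $z$. For an index set $I$, an *$I$-flat* is a nonempty affine subspace of the form

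$$
\mathcal F=\{z:\ z_i=\zeta_i\text{ and }D(z)\zeta_i=\theta_i\text{ for all }i\in I\},
$$

with fixed vectors $\zeta_i,\theta_i$. Let $\gamma_{\mathcal F}$ be the law on $\mathcal F$ with density proportional to $e^{-\|z\|_2^2/2}$.

**Lemma 5.** *Let $U$ be a Borel set with $\gamma(U)\ge P^{-5\ell}$, and let $|I_0|=2\ell$. There are $I\supseteq I_0$ with $|I|\le7\ell$ and an $I$-flat $\mathcal F$ with $\gamma_{\mathcal F}(U)>0$ such that, for every $i\notin I$ and every event $E$ determined by $(z_i,D(z)z_i)$,*

$$
\gamma_{\mathcal F}(E\mid U)\le2P\,\gamma_{\mathcal F}(E).
$$

*Proof.* Let $\mathcal F$ be any $I$-flat and let $i\notin I$. Condition first on $z_i=\zeta_i$, and then on $D(z)\zeta_i$. Both are linear conditionings, so they express $\gamma_{\mathcal F}$ as a mixture of the Gaussian laws of $(I\cup\{i\})$-flats.

Let $\beta_t$ be the supremum of $\gamma_{\mathcal F}(U)$ over all $I$-flats with $I\supseteq I_0$ and $|I|=2\ell+t$. The mixture property gives $P^{-5\ell}\le\beta_t\le1$. Hence $\beta_{t+1}\le P\beta_t$ for some $t\le5\ell$.

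Choose a flat at this level with $\gamma_{\mathcal F}(U)\ge\beta_t/2$. Each flat in the mixture for the index $i$ is contained in $E$ or disjoint from it. Therefore

$$
\gamma_{\mathcal F}(E\cap U)\le\beta_{t+1}\gamma_{\mathcal F}(E)\le2P\,\gamma_{\mathcal F}(U)\,\gamma_{\mathcal F}(E).\qquad∎
$$

*Proof of Theorem 2(c).* Say that $\Phi$ *succeeds* if $\Phi_S$ has a minimizer and all its minimizers are good for $A$. It suffices to show that success has probability at most $e^{-cP/\log P}$. There are finitely many training sets and finitely many sign patterns of metrics on triplets, so all events below are Borel. For every $S$ that has a minimizer, fix one.

Step 1: We fix all anchors and target neighbors. Draw independent pairs $(g_i,z_i)$, and use them in order to generate the type IV triplets. The expected number of these triplets is at most $n_0/4$. Except with probability $e^{-cn_0}$, at most $n_0$ pairs are used. We keep the first $n_0$ pairs, including any unused ones.

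Condition on such a sequence of types, on all triplets not of type IV, and on a matrix $G$ satisfying the conclusions of Lemma 4. The training set is now a function $S(A,z)$ of the independent variables $A$ and $z$. Only its impostors vary.

Let $W$ be the set of $(A,z)$ on which $\Phi$ succeeds and

$$
\max_i\|z_i\|_2\le P,\qquad\|D(z)\|_{\rm op}\le C\sqrt{n_0B}.\tag{9}
$$

The matrix $D(z)$ is distributed as $(G^TG)^{1/2}$ times an $m\times B$ standard Gaussian matrix. Thus Eq. 9 fails with probability at most $e^{-cB}$. It remains to prove $\Pr(W)\le P^{-m}$. Suppose otherwise.

Step 2: We couple tasks to samples. Label each point of $W$ by a pair $(\Lambda_M,I_0)$. Here $M$ is its chosen minimizer, and $I_0$ is the first set of $2\ell$ indices, in some fixed order, outside which $K_M$ satisfies Eq. 8. There are at most $P^{m+4\ell}$ labels. Fix a label $(\Lambda,I_0)$ whose class $W_0$ has probability at least $P^{-2m-4\ell}$.

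For a matrix $A_0$, set

$$
A(z)=A_0+P^7\sqrt\eta\,\Lambda D(z),\qquad U_{A_0}=\{z:(A(z),z)\in W_0\}.\tag{10}
$$

Under Eq. 9, all entries of $A(z)-A_0$ have modulus at most $P^{-4}$. So $U_{A_0}$ is empty unless $A_0$ lies in a box of volume $(1+2P^{-3})^{mB}|\Omega|\le2|\Omega|$. By Fubini's theorem and translation invariance,

$$
\int\gamma(U_{A_0})\,dA_0=|\Omega|\Pr(W_0).
$$

We can therefore fix $A_0$ such that $U=U_{A_0}$ has $\gamma(U)\ge P^{-5\ell}$. For $z\in U$, write $S_z=S(A(z),z)$. Let $M_z$ be its chosen minimizer, and put $K_z=T_{M_z}\Lambda$.

Step 3: We estimate the margin of one metric on another task's sample. Take $I$ and $\mathcal F$ from Lemma 5. For $z'\in U\cap\mathcal F$, $z\in\mathcal F$ and $i\notin I$, define

$$
Q_i(z',z)=g_i^TK_{z'}\big(D(z)-D(z')\big)z_i .
$$

For fixed $z'$, this is determined by $(z_i,D(z)z_i)$. We claim that

$$
\gamma_{\mathcal F}\{z:Q_i(z',z)<2\}\le P^{-4}.\tag{11}
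$$

Let $V$ be the span of the vectors $\zeta_j$, $j\in I$, so that $\dim V^\perp\ge B/2$. Write $z_j^\perp$ for the projection of $z_j$ onto $V^\perp$. The equations of $\mathcal F$ do not involve $z_j^\perp$ for $j\notin I$. Under $\gamma_{\mathcal F}$, these vectors are therefore independent standard Gaussians in $V^\perp$.

On $\mathcal F$, the matrix $D(z)-D(z')$ annihilates $V$. With $w=K_{z'}^Tg_i$, this gives

$$
Q_i=(w^Tg_i)\,\|z_i^\perp\|_2^2+Y^Tz_i^\perp,\qquad
Y=\sum_{j\notin I\cup\{i\}}(w^Tg_j)\,z_j^\perp-D(z')^Tw .
$$

The vector $Y$ is independent of $z_i^\perp$. Since $i\notin I_0$, Eq. 8 gives $w^Tg_i\ge m/6$ and $\|w\|_2^2\le Cm\log P$. Also $\sum_j(w^Tg_j)^2\le Cn_0\|w\|_2^2$ by Lemma 4, and $z'$ satisfies Eq. 9. Except with probability $e^{-cB}$, we therefore have

$$
\|z_i^\perp\|_2^2\ge B/4,\qquad\|Y\|_2^2\le Cn_0Bm\log P .
$$

In that case the first term of $Q_i$ is at least $mB/24$. The Gaussian tail bound for $Y^Tz_i^\perp$ given $Y$ yields

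$$
\gamma_{\mathcal F}(Q_i<2)\le e^{-cB}+\exp\Big(-\frac{c\,mB}{n_0\log P}\Big)\le e^{-cB}+P^{-c/c_0}.
$$

The constant $c$ does not depend on $c_0$. Choosing $c_0$ small enough proves Eq. 11.

Step 4: We exchange two training sets. Draw $z,z'$ independently from $\gamma_{\mathcal F}(\cdot\mid U)$. By Lemma 5 and Eq. 11, each of the events $Q_i(z',z)<2$ and $Q_i(z,z')<2$ has probability at most $2P^{-3}$. There are at most $2n_0\le2P^2$ such events, so some pair $z,z'\in U\cap\mathcal F$ avoids all of them.

Compare the type IV triplets of the two tasks under $M'=M_{z'}$.

- If $i\in I$, then $z_i=z_i'$ and $D(z)z_i=D(z')z_i'$. By Eq. 10, $A(z)z_i=A(z')z_i'$, so the two triplets are identical.
- If $i\notin I$, then Eqs. 5 and 10 give

$$
\mathrm{DD}^0_{M'}\big(\omega_{A(z)}(g_i,z_i)\big)\ge\big(2Q_i(z',z)-1\big)P^7s_{M'}\ge3P^7s_{M'},\tag{12}
$$

whereas Eq. 5 with $A=A'=A(z')$ gives $\mathrm{DD}^0_{M'}(\omega_{A(z')}(g_i,z_i'))\le P^7s_{M'}$.

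The two training sets have the same anchors and target neighbors. Under $M_{z'}$, every impostor is thus at least as far from its anchor in $S_z$ as in $S_{z'}$. The same holds with $z$ and $z'$ exchanged. Definition 1 and minimality now give

$$
\Phi_{S_z}(M_{z'})\le\Phi_{S_{z'}}(M_{z'})\le\Phi_{S_{z'}}(M_z)\le\Phi_{S_z}(M_z).
$$

So $M'=M_{z'}$ also minimizes $\Phi_{S_z}$. As $\Phi$ succeeds at $(A(z),z)$, the metric $M'$ is good for $A(z)$. Eq. 5 with $A=A'=A(z)$ then bounds the left side of Eq. 12 by $P^7s_{M'}$. Since $s_{M'}>0$ and $|I|<n_0$, this is a contradiction.

Hence $\Pr(W)\le P^{-m}$. Adding the exceptional probabilities from Step 1 and Lemma 4 bounds the probability of success by $e^{-cP/\log P}$. ∎
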